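\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem}
\usepackage[font=small]{caption}
\usepackage{titlesec}
\titleformat*{\paragraph}{\bfseries\itshape}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fhat}{\widehat{F}}
\newcommand{\wbar}{\overline{w}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\epsilon}{\varepsilon}

\title{Training on the Test Point: A Short Proof of Generalization\\
for Gradient Methods with Self-Bounded Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
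\maketitle

\begin{abstract}
Unregularized gradient methods can be run on separable data for a very long time without overfitting.
Schliserman and Koren (2022) derived this from a general theorem on smooth convex losses that are realizable and self-bounded, which they proved through two notions of on-average leave-one-out stability.
We give a short and self-contained proof of their theorem, for gradient descent and for stochastic gradient descent, over the full range of parameters and with explicit constants.
The proof compares the algorithm with a single auxiliary run that also trains on the test example.
One number, the average loss of that example along the auxiliary run, controls the distance between the two runs, and by symmetry it is an ordinary training loss.
No stability notion or bound on the generalization gap is needed.
A few more lines improve the known bound for non-Lipschitz losses.
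\end{abstract}

\section{Introduction}

When gradient descent (GD) minimizes the logistic loss on linearly separable data, its iterates diverge, and yet they predict well.
\citet{soudry2018implicit} and \citet{ji2018risk} accounted for this in the limit, by showing that the direction of the iterates tends to that of the max-margin predictor.
\citet{shamir2021gradient} then obtained margin and test error guarantees after finitely many steps.

An explanation that involves neither margins nor linear models was given by \citet{sk22}.
They considered an arbitrary nonnegative, smooth and convex loss $f(w,z)$ with two properties: some model of norm $\rho$ has small loss on all examples, and $\norm{\nabla f}\le c f^{1-\delta}$ everywhere.
Their main theorem bounds the expected test loss after $T$ steps on $n$ examples.
For Lipschitz losses with $\delta=0$ and a constant step size, the bound is of order $\rho^2/T+\rho^2/n$, both for GD and for stochastic gradient descent (SGD).

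The original proof introduces $\ell_1$ and $\ell_2$ versions of on-average leave-one-out model stability.
It shows that each version implies generalization, establishes three stability theorems, and combines these with optimization bounds.
The same scheme was later adapted to decentralized methods, neural networks and attention models \citep{taheri2023a,taheri2023b,deora2023}.
For linear models there is a different argument \citep{sk23,sk25}, but it rests on local Rademacher complexity bounds, loses logarithmic factors, and does not cover general convex losses.
As far as we know, the original proof has remained the simplest one for the general statement.

In this paper we prove the theorem directly.
Let $w_t$ be the iterates of GD and let $z_0$ be a test example.
We add the term $f(\cdot,z_0)/n$ to the empirical loss and run GD again, obtaining iterates $v_t$.
Each step moves the two runs apart by at most $(\eta/n)\norm{\nabla f(v_t,z_0)}$, where $\eta$ is the step size.
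Hence, for a $G$-Lipschitz loss with $\delta=0$,
\[
    f(w_T,z_0)\;\le\; f(v_T,z_0)+\frac{Gc\eta}{n}\sum_{t=1}^T f(v_t,z_0).
\]
The left-hand side is the test loss.
Every term on the right is a \emph{training} loss of the second run, which treats $z_0$ like any other example.
The textbook convergence bound for GD therefore finishes the proof.
General $\delta$ and non-Lipschitz losses require only Jensen's inequality and a different last line.

\subsection{Summary of contributions}

\begin{itemize}
    \item We prove both GD bounds of \citet{sk22} by one short argument, under the same assumptions and with the same dependence on every parameter (Theorem~\ref{thm:gd}).
    It relies only on elementary facts about a single gradient step, which we also prove (Lemma~\ref{lem:step}).
    \item We obtain their SGD bound in the same way (Theorem~\ref{thm:sgd}).
    \item We read two further statements off the proof (Section~\ref{sec:apps}).
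    The first sharpens the non-Lipschitz bound, replacing $c^2\rho^4/n$ with $c\rho^3/n$ when $\delta=0$.
    The second is a leave-one-out bound that holds for every dataset.
\end{itemize}

\begin{table}[t]
\small
\centering
\begin{tabular}{lll}
\toprule
& \textbf{Original proof} & \textbf{This paper}\\
\midrule
Auxiliary runs & $n$, each omitting an example & one, adding the test example\\
Distance between runs & two stability notions, a theorem for each & one pointwise inequality, \eqref{eq:dist}\\
Passing to the test loss & two lemmas, two comparisons in each & one comparison, at the test example\\
Optimization bound & for the actual run & for the auxiliary run\\
\bottomrule
\end{tabular}
\caption{The components of the two proofs of the main theorem for GD.}
\label{table:compare}
\end{table}

\subsection{Discussion and related work}

\paragraph{On the source of the simplification:}
Our proof is still a stability argument in the sense of \citet{bousquet2002}, but the two runs being compared exchange roles.
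In the original proof the algorithm is the run with \emph{more} data.
Its test loss must then be transferred to a leave-one-out model and back again, and distances must be averaged over the omitted example.
Here the algorithm is the run with \emph{less} data, so one comparison at one example suffices.
Moreover, we take no expectation of the distance until the end.
The Lipschitz and non-Lipschitz bounds are then two moments of the same random variable.
Table~\ref{table:compare} lists the differences.

\paragraph{On what is borrowed:}
Tracking two runs through the non-expansiveness of gradient steps is due to \citet{hardt2016}.
\citet{lei2020} bounded the resulting distance by training losses, and \citet{nikolakakis2022} did so for full-batch GD on smooth losses, which corresponds to $\delta=\frac12$.
The insight that a small $\delta$ keeps this distance small over long runs belongs to \citet{sk22}.
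Our inequality \eqref{eq:dist}, and the way we bound its square, are one-example forms of steps in their $\ell_2$ analysis.

Comparing an estimator with its counterpart on $n+1$ exchangeable examples is the classical leave-one-out method \citep{vapnik1974}.
Its closest use is by \citet{zhang2003}, for regularized kernel methods; see also \citet{mourtada2022a}, \citet{mourtada2022b} and \citet{angelopoulos2026}.
Our contribution is to apply that method to the whole trajectory of an unregularized gradient method, and to show that this recovers the full theorem.

\section{Stochastic Convex Optimization with Self-Bounded Losses}
\label{sec:setup}

We work in the setting of \citet{sk22}.
Examples $z_1,\ldots,z_n$ are drawn independently from a distribution $\D$.
For each $z$, the loss $f(\cdot,z)\colon\R^d\to\R$ is nonnegative, convex and $L$-smooth.
Here a differentiable function $h$ is called $\beta$-smooth if
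\[
    h(x)\le h(y)+\ip{\nabla h(y)}{x-y}+\tfrac{\beta}{2}\norm{x-y}^2
    \qquad\text{for all }x,y,
\]
as is the case when $\nabla h$ is $\beta$-Lipschitz.
We write $f_i=f(\cdot,z_i)$, and denote the population and empirical losses by
\[
    F(w)=\E_{z\sim\D}[f(w,z)],
    \qquad
    \Fhat(w)=\frac1n\sum_{i=1}^n f_i(w).
\]
Throughout, $z_0\sim\D$ is a test example, independent of the sample and of the algorithm, and $f_0=f(\cdot,z_0)$.

\subsection{The two conditions}

\begin{assumption}[Realizability]\label{ass:real}
For each $\epsilon>0$ there is a model $w^*$ with $\norm{w^*}\le\rho(\epsilon)$ and $\sup_z f(w^*,z)\le\epsilon$.
\end{assumption}

\begin{assumption}[Self-boundedness]\label{ass:self}
For some $c>0$ and $\delta\in[0,\frac12]$, the inequality $\norm{\nabla f(w,z)}\le c f(w,z)^{1-\delta}$ holds at every $w$ and $z$.
\end{assumption}

We fix integers $n,T\ge1$, a step size $\eta$ and an accuracy $\epsilon$, subject to the same constraints as in the original theorem:
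\begin{equation}\label{eq:params}
    0<\eta\le\frac{1}{2L},
    \qquad
    0<\epsilon\le\frac{\rho(\epsilon)^2}{\eta T}.
\end{equation}
We abbreviate $\rho=\rho(\epsilon)$ and $r=\rho^2/(\eta T)$.
All we use from Assumption~\ref{ass:real} is one point $w^*$ with
\begin{equation}\label{eq:ref}
    \norm{w^*}^2\le\eta Tr
    \qquad\text{and}\qquad
    f(w^*,z)\le r\quad\text{for all }z.
\end{equation}

\subsection{Preliminary: a single gradient step}

The following facts are standard \citep[see, e.g.,][]{nesterov2004,beck2009,srebro2010}.
Their short proofs are in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $h$ be nonnegative, convex and $\beta$-smooth, let $0<\eta\le1/\beta$, and write $x^+=x-\eta\nabla h(x)$.
Then for all $x,y\in\R^d$:
\begin{enumerate}[label=(\roman*)]
    \item $\norm{\nabla h(x)}^2\le2\beta h(x)$ and $h(x)\le 2h(y)+\beta\norm{x-y}^2$;
    \item $2\eta\big(h(x^+)-h(y)\big)\le\norm{x-y}^2-\norm{x^+-y}^2$, and in particular $h(x^+)\le h(x)$;
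    \item $\norm{x^+-y^+}\le\norm{x-y}$.
\end{enumerate}
\end{lemma}

\section{Generalization loss bounds}
\label{sec:bounds}

\subsection{Gradient Descent}

GD starts at $w_1=0$, takes the steps $w_{t+1}=w_t-\eta\nabla\Fhat(w_t)$, and outputs $w_T$.
We now state the main theorem of \citet{sk22}, with explicit constants.

\begin{theorem}\label{thm:gd}
Let $f(\cdot,z)$ be nonnegative, convex and $L$-smooth for all $z$.
Under Assumptions~\ref{ass:real} and~\ref{ass:self} and condition~\eqref{eq:params}, GD satisfies
\begin{equation}\label{eq:smooth}
    \E[F(w_T)]
    \le
    \frac{12\rho^2}{\eta T}+\frac{36Lc^2(\eta T)^{2\delta}\rho^{4(1-\delta)}}{n^{1+2\delta}}.
\end{equation}
When every $f(\cdot,z)$ is also $G$-Lipschitz,
\begin{equation}\label{eq:lip}
    \E[F(w_T)]
    \le
    \frac{6\rho^2}{\eta T}+\frac{6Gc(\eta T)^{\delta}\rho^{2(1-\delta)}}{n}.
\end{equation}
\end{theorem}

\begin{proof}
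Add the test example to the objective, run GD again, and let $A$ be the average loss of that example along the new run:
\[
    H=\Fhat+\frac{f_0}{n},
    \qquad
    v_1=0,\quad v_{t+1}=v_t-\eta\nabla H(v_t),
    \qquad
    A=\frac1T\sum_{t=1}^T f_0(v_t).
\]

\emph{The new run fits the test example.}
Since $(n+1)/n\le2$, the function $H$ is $2L$-smooth and $H(w^*)\le2r$.
Apply Lemma~\ref{lem:step} to $H$, with $\beta=1/\eta$ and $y=w^*$.
By \eqref{eq:ref}, part (i) gives $H(v_1)\le 4r+Tr$, and part (ii) telescopes to $\sum_{t=2}^T H(v_t)\le 2(T-1)r+Tr/2$.
As $H(v_t)$ is nonincreasing,
\[
    H(v_T)\le\frac1T\sum_{t=1}^T H(v_t)\le 6r.
\]
Each $v_t$ is a symmetric function of $z_0,\ldots,z_n$, so $\E[f_0(v_t)]=\E[\Fhat(v_t)]\le\E[H(v_t)]$.
Also, $f_0\le nH$.
Therefore
\begin{equation}\label{eq:fit}
    \E[f_0(v_T)]\le6r,
    \qquad
    \E[A]\le6r,
    \qquad
    A\le6nr.
\end{equation}

\emph{The two runs stay close.}
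A step of the new run is a gradient step on $\Fhat$, shifted by $-(\eta/n)\nabla f_0(v_t)$.
By Lemma~\ref{lem:step}(iii), it follows that $\norm{w_{t+1}-v_{t+1}}\le\norm{w_t-v_t}+(\eta/n)\norm{\nabla f_0(v_t)}$.
Summing, and using Assumption~\ref{ass:self} and the concavity of $x\mapsto x^{1-\delta}$,
\begin{equation}\label{eq:dist}
    D:=\norm{w_T-v_T}
    \le\frac{\eta}{n}\sum_{t=1}^T\norm{\nabla f_0(v_t)}
    \le\frac{c\eta T}{n}\,A^{1-\delta}.
\end{equation}

\emph{Conclusion.}
Since $w_T$ is independent of $z_0$, we have $\E[F(w_T)]=\E[f_0(w_T)]$.
In the Lipschitz case $f_0(w_T)\le f_0(v_T)+GD$, so \eqref{eq:fit}, \eqref{eq:dist} and Jensen's inequality give
\[
    \E[F(w_T)]\le 6r+G\,\frac{c\eta T}{n}\,(6r)^{1-\delta}.
\]
In general $f_0(w_T)\le2f_0(v_T)+LD^2$ by Lemma~\ref{lem:step}(i), and $A^{2-2\delta}\le(6nr)^{1-2\delta}A$ because $\delta\le\frac12$.
Hence
\[
    \E[F(w_T)]\le 12r+L\Big(\frac{c\eta T}{n}\Big)^2(6nr)^{1-2\delta}\cdot6r.
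\]
Substituting $r=\rho^2/(\eta T)$ yields \eqref{eq:lip} and \eqref{eq:smooth}.
\end{proof}

\subsection{Stochastic Gradient Descent}

SGD starts at $w_1=0$ and takes the steps $w_{t+1}=w_t-\eta\nabla f_{i_t}(w_t)$, where the indices $i_t$ are independent and uniform on $\{1,\ldots,n\}$.
It outputs the average $\wbar_T=\frac1T\sum_{t=1}^T w_t$.%
\footnote{The SGD theorem of \citet{sk22} writes $w_T$ for the output. Their definition of the algorithm and their proof both concern the average.}

\begin{theorem}\label{thm:sgd}
Let $f(\cdot,z)$ be nonnegative, convex, $L$-smooth and $G$-Lipschitz for all $z$.
Under Assumptions~\ref{ass:real} and~\ref{ass:self} and condition~\eqref{eq:params}, SGD satisfies
\[
    \E[F(\wbar_T)]
    \le
    \frac{3\rho^2}{\eta T}+\frac{6Gc(\eta T)^{\delta}\rho^{2(1-\delta)}}{n},
\]
where the expectation is over the sample and the indices.
\end{theorem}

The argument is the same, except that the auxiliary run now visits the test example at random times.

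\begin{proof}
Let $\xi_1,\xi_2,\ldots$ be Bernoulli variables with mean $1/(n+1)$, independent of each other and of everything else.
Set $j_t=0$ if $\xi_t=1$ and $j_t=i_t$ otherwise, and define
\[
    v_1=0,\quad v_{t+1}=v_t-\eta\nabla f_{j_t}(v_t),
    \qquad
    A=\frac1T\sum_{t=1}^T f_0(v_t).
\]
The $j_t$ are independent and uniform on $\{0,\ldots,n\}$.
Thus $v_t$ is SGD on all $n+1$ examples, and the law of $(v_t,z_i)$ does not depend on $i$.
Since $(i_t,\xi_t)$ is independent of $(v_t,z_0,\ldots,z_n)$, both $(v_t,z_{i_t})$ and $(v_t,z_{j_t})$ are distributed as $(v_t,z_0)$.

\emph{The new run fits the test example.}
By convexity, \eqref{eq:ref}, Lemma~\ref{lem:step}(i) and $2\eta L\le1$,
\begin{align*}
    \norm{v_{t+1}-w^*}^2-\norm{v_t-w^*}^2
    &\le 2\eta\big(r-f_{j_t}(v_t)\big)+2\eta^2Lf_{j_t}(v_t)\\
    &\le 2\eta r-\eta f_{j_t}(v_t).
\end{align*}
Summing gives $\frac1T\sum_{t=1}^T f_{j_t}(v_t)\le3r$, and so $\E[A]\le3r$.

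\emph{The two runs stay close.}
A step of the new run is a gradient step on $f_{i_t}$, shifted by $\eta\xi_t(\nabla f_{i_t}(v_t)-\nabla f_0(v_t))$.
The expected norm of this shift is at most $\frac{2\eta}{n+1}\E\norm{\nabla f_0(v_t)}$.
Arguing as in \eqref{eq:dist}, we get for every $s\le T$
\[
    \E\norm{w_s-v_s}
    \le\frac{2\eta}{n}\sum_{t=1}^T\E\norm{\nabla f_0(v_t)}
    \le\frac{2c\eta T}{n}\,\E[A^{1-\delta}]
    \le\frac{2c\eta T}{n}\,(3r)^{1-\delta}.
\]

\emph{Conclusion.}
Since $f_0$ is convex and $G$-Lipschitz, $f_0(\wbar_T)\le A+\frac GT\sum_{s=1}^T\norm{w_s-v_s}$.
Take expectations and substitute $r=\rho^2/(\eta T)$.
\end{proof}

\section{Applications}
\label{sec:apps}

The proofs of the main results are now complete.
We record two further consequences of the argument for GD.

\subsection{Non-Lipschitz losses}

Put $\kappa=c\rho^{1-2\delta}(\eta T/n)^{\delta}$, so that the second term of \eqref{eq:smooth} equals $36\kappa^2L\rho^2/n$.
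The exponent of $\kappa$ can be lowered, which improves the bound whenever $\kappa\ge1$.

\begin{corollary}\label{cor:sharp}
Under the assumptions of \eqref{eq:smooth},
\[
    \E[F(w_T)]\le\frac{12\rho^2}{\eta T}+24\,\kappa^{1/(1-\delta)}\,\frac{L\rho^2}{n}.
\]
For $\delta=0$, the second term is $24Lc\rho^3/n$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:step}(ii) and nonnegativity, a gradient step on $h$ increases the squared distance to $w^*$ by at most $2\eta h(w^*)$.
Taking $h=\Fhat$ and $h=H$ gives $\norm{w_T-w^*}^2\le3\rho^2$ and $\norm{v_T-w^*}^2\le5\rho^2$, so $D\le4\rho$.
Let $p=1/(1-\delta)\in[1,2]$.
By \eqref{eq:dist} and \eqref{eq:fit},
\[
    \E[D^2]\le(4\rho)^{2-p}\,\E[D^p]
    \le4\rho^{2-p}\Big(\frac{c\eta T}{n}\Big)^p\cdot6r
    =\frac{24\kappa^p\rho^2}{n},
\]
where we used $(1-2\delta)p=2-p$ and $\delta p=p-1$.
Now apply $f_0(w_T)\le2f_0(v_T)+LD^2$ as before.
\end{proof}

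\subsection{Leave-one-out loss and separable linear classification}

To bound $\E[f_0(w_T)]$, the proof of Theorem~\ref{thm:gd} used only that $z_0,\ldots,z_n$ are exchangeable.
We may therefore apply it to a uniformly random ordering of any fixed dataset.

\begin{corollary}\label{cor:loo}
Fix any examples $z_0,\ldots,z_n$, and let $w_T^{-i}$ be the output of GD on the $n$ examples that remain when $z_i$ is removed.
Under their respective assumptions, \eqref{eq:smooth} and \eqref{eq:lip} hold with $\E[F(w_T)]$ replaced by $\frac1{n+1}\sum_{i=0}^n f(w_T^{-i},z_i)$.
\end{corollary}

As an example, take the logistic loss $f(w,z)=\log(1+e^{-\ip wz})$.
Suppose that all examples satisfy $\norm z\le1$ and $\ip uz\ge\gamma>0$ for some unit vector $u$.
Since $x/(1+x)\le\log(1+x)$ for $x\ge0$, we may take $G=L=c=1$ and $\delta=0$.
The point $w^*=(\log T/\gamma)\,u$ has loss at most $\epsilon=1/T$, and \eqref{eq:params} holds for $\eta=\frac12$ and $T\ge3$.
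Thus both the expected test loss of GD and its leave-one-out loss on any such dataset are at most
\[
    \frac{12\log^2T}{\gamma^2T}+\frac{6\log^2T}{\gamma^2n}.
\]

\appendix

\section{Proofs of Section~\ref{sec:setup}}
\label{app:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
(i) Smoothness gives $0\le h(x-\nabla h(x)/\beta)\le h(x)-\norm{\nabla h(x)}^2/(2\beta)$, which is the first inequality.
For the second, insert
\[
    \ip{\nabla h(y)}{x-y}
    \le\tfrac1{2\beta}\norm{\nabla h(y)}^2+\tfrac\beta2\norm{x-y}^2
    \le h(y)+\tfrac\beta2\norm{x-y}^2
\]
into the definition of smoothness.

(ii) Let $g=\nabla h(x)$.
By smoothness with $\eta\beta\le1$, and then by convexity,
\[
    h(x^+)\le h(x)-\tfrac\eta2\norm g^2
    \le h(y)+\ip g{x-y}-\tfrac\eta2\norm g^2
    =h(y)+\frac{\norm{x-y}^2-\norm{x^+-y}^2}{2\eta}.
\]

(iii) Let $\Delta=\nabla h(x)-\nabla h(y)$.
The function $u\mapsto h(u)-h(y)-\ip{\nabla h(y)}{u-y}$ is nonnegative, convex and $\beta$-smooth, so by (i),
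\[
    \norm\Delta^2\le2\beta\big(h(x)-h(y)-\ip{\nabla h(y)}{x-y}\big).
\]
Averaging this with the same inequality for $x$ and $y$ exchanged gives $\norm\Delta^2\le\beta\ip\Delta{x-y}$.
Since $\eta\beta\le1$,
\[
    \norm{x^+-y^+}^2=\norm{x-y}^2-2\eta\ip\Delta{x-y}+\eta^2\norm\Delta^2\le\norm{x-y}^2.
    \qedhere
\]
\end{proof}

\end{document}
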